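\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\VV}{\mathbb V}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\LL}{\mathcal L}
\newcommand{\TT}{\mathcal T}
\newcommand{\Err}{\mathcal E}
\newcommand{\fa}{\mathfrak a}
\newcommand{\nn}{\mathsf n}
\newcommand{\ee}{\mathsf e}
\newcommand{\dl}{\delta}
\newcommand{\al}{\alpha}
\newcommand{\e}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\step}[1]{\par\smallskip\underline{Step #1}:}

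\begin{document}
\title{Error Bounds for Markov Chain Approximation of Open-Loop Equilibria in Non-Zero-Sum Investment and Reinsurance Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper establishes error bounds for a Markov chain approximation of investment and reinsurance games among $N$ insurers in a regime-switching jump-diffusion market. Equilibria are open-loop. The coefficients are bounded and Lipschitz, claims and controls are bounded, and marginal utilities grow at most exponentially. The chain is an Euler scheme with time step $\dl$, rounded to a grid of mesh $h\le\dl^{2/3}$, whose players observe a public lottery. We prove that every $\e$-equilibrium of either game yields an $(\e+K\dl^\gamma)$-equilibrium of the other, with payoffs that differ by at most $K\dl^\gamma$. Every $\gamma<1/6$ is allowed for increasing concave utilities and proportional reinsurance with a convex premium. Every $\gamma<1/23$ is allowed in general, in particular for excess-of-loss reinsurance. Uniqueness, nondegeneracy, and weak interaction are not assumed. In the concave case we also prove that $\e$-equilibria exist for every $\e>0$.

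\medskip\noindent{\bf Key Words.} Non-zero-sum game, Markov chain approximation, rate of convergence, reinsurance, regime switching, weak optimal transport.
\end{abstract}

\section{Introduction}

An insurer manages its surplus by trading in a financial market and by ceding part of each claim. The ceded part is a fixed fraction under proportional reinsurance and the amount above a retention level under excess-of-loss reinsurance. When insurers are judged against their competitors, these decisions form a non-zero-sum stochastic differential game.

Relative performance criteria were studied by \citet{ET}, and \citet{BSYY} solved a game of this type between two insurers in special cases. Equilibria of relative performance games may fail to exist \citep{FdR}, and different equilibria of a non-zero-sum game may have different payoffs. For such reasons \citet{FRZ} proposed to study the set of all limits of payoffs of approximate equilibria, called the set value.

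With jumps and regime switching, one usually has to discretize. \citet{BCJY} applied the Markov chain approximation method of \citet{KD} to the game between two insurers. Their main result, Theorem 4.5, states that the discrete value functions converge when the utilities have polynomial growth. The limit is defined through an equilibrium whose existence is assumed, and no rate is given. The closest general result is due to \citet{Ku}. For diffusions with separated drift controls, he showed that equilibrium values of the chain converge to equilibrium values of the game, and that the latter are approximated by $\e$-equilibria of the chain. That result is also qualitative. For deterministic games, \citet{FGN} showed that suitably regular discrete-time Markov equilibria are approximate equilibria in continuous time.

More is known for a single controller. For degenerate diffusions with Lipschitz data, \citet{Kr} obtained the order $1/6$ in the time step. \citet{JPR} improved it to $1/4$ for piecewise constant policies and for schemes that satisfy stronger moment conditions. These proofs regularize a value function. In a game, a best response depends on the entire control processes of the rivals, which need have no regularity, and approximating these processes can create profitable deviations.

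In this work, we prove a two-sided error bound for the model of \citet{BCJY}. We use their definition of equilibrium, in which the control processes of the rivals are held fixed. We assume bounded Lipschitz coefficients, bounded claims, and compact action sets. The contributions are as follows.

First, every approximate equilibrium of the continuous game is reproduced by the chain, and conversely, with an error of order $\dl^\gamma$ (Theorem \ref{thm:main}). Here $\gamma<1/23$ in general and $\gamma<1/6$ under the concavity condition (C) below. The constant is the same for all equilibria. We know of no earlier algebraic rate for the whole equilibrium set of a non-zero-sum stochastic differential game. Second, polynomial growth is relaxed to exponential growth, so that constant absolute risk aversion (CARA) is covered. The number of insurers and the sensitivities to the competitors are arbitrary. Third, under (C) we prove that the set value is nonempty. Whenever it is nonempty, the payoff sets of suitable approximate equilibria of the chain converge to it (Theorem \ref{thm:set}).

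Our chain differs from that of \citet{BCJY}. It is driven by noise that does not depend on the controls, as the definition of equilibrium requires. It keeps the correlation between surpluses invested in the same stock, and its players observe a public lottery. We make no claim about stagewise feedback equilibria for general utilities. Example \ref{ex:cara} treats backward induction for CARA insurers.

The proof combines several known ideas. The payoffs of all deviations are bounded by a random supersolution with values in a finite-dimensional space. In the concave case this is the familiar dual bound of utility maximization; see \citet{KS}. We append the supersolution to the state, smooth the law of the enlarged state, and reproduce that law in the other game step by step. This is a forward form of the shaking of coefficients of \citet{Kr}, combined with mimicking in the spirit of \citet{Gy} and with Lindeberg's replacement argument. The one-step errors are corrected by the quantitative form of Strassen's theorem that comes from weak optimal transport \citep{GRST,BBP}.

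Section \ref{sec:form} formulates the game, and Section \ref{sec:num} constructs the chain. Section \ref{sec:con} proves the error bounds. Section \ref{sec:ex} gives two examples, and Section \ref{sec:rem} lists the questions that remain.

\section{Formulation}\label{sec:form}

Fix a horizon $T$. Let $W$ be a multidimensional Brownian motion. Let $\N$ be an independent Poisson measure with intensity $dt\,\nu(d\rho)$, where the marks $\rho$ lie in a Borel subset $E$ of a Euclidean space and $0<\lambda=\nu(E)<\infty$. The letter $K$ denotes constants that may change from line to line.

\subsection{Insurance Model}

The regime $\al(t)$ takes values in a finite set $\M$ and jumps from $i$ to $\chi(i,\rho)$ when the mark $\rho$ arrives, where $\chi$ is measurable. Any generator is obtained by using one mark for each ordered pair of regimes. The market index $Z$ is an uncontrolled diffusion. Insurer $k\in\{1,\dots,N\}$ chooses a retention level $a_k$ and an amount $b_k$ held in the stock. Its surplus satisfies
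\begin{equation}\label{sur}
\begin{split}
d\widetilde X_k={}&\{r(\al)\widetilde X_k+b_k[\mu_S(\al,Z)-r(\al)]+c_k(\al,Z)-g_k(a_k)\}dt\\
&+b_k\sigma_S(\al,Z)dW_S-\int_E\tilde q\big(q_k(\al(t-),Z,\rho),a_k\big)\N(dt,d\rho).
\end{split}
\end{equation}
Here $W_S$ is a component of $W$, $c_k$ is the premium income, and $g_k$ is the reinsurance premium. The claim $q_k$ is zero for marks that do not affect insurer $k$. The retained loss $\tilde q(q,a)$ is $aq$ for proportional reinsurance and $q\wedge a$ for excess-of-loss reinsurance. Insurer $k$ maximizes
$\E U_k\big(\widetilde X_k(T)-\sum_{l\ne k}\kappa_{kl}\widetilde X_l(T)\big)$.

\subsection{Control Problem}

Append $t$ and $R(t)=\int_0^tr(\al(s))ds$ to $Z$, and put $X_k=e^{-R}\widetilde X_k$ and $u_k=(a_k,b_k)$. With $\tau(t)=t$, the process $Y=(Z,X_1,\dots,X_N)\in\R^d$ solves an equation of the form
\begin{equation}\label{dyn}
dY=\mu(\al_-,Z_-,u)d\tau+\sigma(\al_-,Z_-,u)dW+\int_E\ell(\al_-,Z_-,u,\rho)\N(dt,d\rho).
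\end{equation}
The initial state $(i_0,y_0)$ is fixed, and the payoffs have the form
$J^k(u)=\E G_k(\al(T),Y(T))$.
We work with this general form under the following conditions.

\begin{itemize}
\item[(A1)] The action set $\U_k$ of insurer $k$ is a compact subset of a Euclidean space. The functions $\mu,\sigma,\ell$ are bounded, measurable, and continuous in the action $\phi=(\phi_1,\dots,\phi_N)$. They are Lipschitz in $z$, uniformly in $(i,\phi)$, where $\ell$ is measured in $L^1(\nu)$. The $Z$-rows of $\mu$ and $\sigma$ do not depend on $\phi$, and those of $\ell$ vanish. The $X_k$-rows $\mu_k,\sigma_k,\ell_k$ depend on $\phi$ only through $\phi_k$.
\item[(A2)] $|G_k(i,y)-G_k(i,y')|\le Ke^{K(|y|+|y'|)}|y-y'|$.
\end{itemize}
Some conclusions use a further condition.
\begin{itemize}
\item[(C)] For each $k$, the set $\U_k$ is convex, $\mu_k$ and $\ell_k$ are concave in $\phi_k$, $\sigma_k$ is affine in $\phi_k$, and $G_k$ is nondecreasing and concave in $x_k$.
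\end{itemize}

Since $R$ is bounded, $e^{\pm R}$ may be replaced by bounded Lipschitz functions of $R$. Thus \eqref{sur} satisfies (A1) if the controls lie in compact intervals, $g_k$ is continuous, and $\mu_S,\sigma_S,c_k,q_k$ and the coefficients of the index are bounded and Lipschitz in time and index. It satisfies (A2) if $U_k$ is locally Lipschitz with $|U_k'(x)|\le Ke^{K|x|}$. This includes CARA utilities and all concave utilities of polynomial growth. Condition (C) holds for proportional reinsurance when $g_k$ is convex and $U_k$ is increasing and concave. It generally fails for excess-of-loss reinsurance.

\subsection{Nash Equilibrium}

A control of insurer $k$ is a $\U_k$-valued process, predictable for the augmented filtration of $(W,\N)$. For a profile $u=(u_1,\dots,u_N)$, the value of insurer $k$ is
\[
V^k(u)=\sup_wJ^k(w,u_{-k}),
\]
where the processes $u_l$, $l\ne k$, are held fixed. We call $u$ an \emph{$\e$-equilibrium} if $V^k(u)\le J^k(u)+\e$ for all $k$, and a Nash equilibrium if this holds with $\e=0$. Let $\VV_\e\subset\R^N$ be the set of payoff vectors of $\e$-equilibria. In analogy with \citet{FRZ}, the \emph{set value} is $\VV=\bigcap_{\e>0}\overline{\VV_\e}$.

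\section{Numerical Scheme}\label{sec:num}

Let $\dl=T/n\le\min(1,1/\lambda)$, $t_j=j\dl$, and $0\le h\le\dl^{2/3}$. At each step $j\ge1$ we make the following independent draws.
\begin{enumerate}
\item A vector $\zeta_j$ from a fixed law with bounded support, mean zero, and identity covariance.
\item With probability $\lambda\dl$, a mark $\rho_j$ with law $\nu/\lambda$. Otherwise there is no mark.
\item A public signal $\Upsilon_j$, uniform on $[0,1]$. A signal $\Upsilon_0$ is also drawn at time $0$.
\item One uniform variable for each coordinate of $Y$, used for rounding.
\end{enumerate}
The regime is updated by $\chi$ when there is a mark. Starting from $Y^h_0=y_0$, set
\begin{equation}\label{chain}
Y^h_{j+1}=\operatorname{round}_h\Big(Y_j^h+\mu\dl+\sigma\sqrt\dl\,\zeta_{j+1}+\ell(\rho_{j+1})I_{\{\text{mark at step }j+1\}}\Big),
\end{equation}
where the coefficients are evaluated at $\al_j$, $Z^h_j$, and the current actions. The map $\operatorname{round}_h$ moves each coordinate at random to one of its two neighbors in $h\mathbb Z$, preserving the mean. It is the identity if $h=0$. For $h>0$, \eqref{chain} is a controlled Markov chain that reaches finitely many states.

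The action at step $j$ is any measurable function of the draws up to step $j$. The quantities $J^{k,h,\dl}$, $V^{k,h,\dl}$, and $\VV^{h,\dl}_\e$ are defined as in Section \ref{sec:form}. The next definition allows us to treat the two games together.

\begin{defn}
A \emph{driver} is a filtered probability space with a triple $(\tau,W,\N)$ of one of two types.
\begin{enumerate}
\item \emph{Continuous:} $\tau(t)=t$, $W$ is an $\F_t$-Brownian motion, and $\N$ is an $\F_t$-Poisson measure with intensity $dt\,\nu(d\rho)$.
\item \emph{Discrete:} $\tau(t)=\dl\lfloor t/\dl\rfloor$, $W(t)=\sqrt\dl\sum_{1\le j\le t/\dl}\zeta_j$, $\N$ has its atoms at the points $(t_j,\rho_j)$, and $\F_t$ is generated by the draws up to step $\lfloor t/\dl\rfloor$.
\end{enumerate}
Let $\F_j^-$ be generated by $\F_{t_j-}$ and by $(W,\N)$ up to time $t_j$, with $\F_0^-$ trivial. The driver \emph{has signals} if for each $0\le j\le n$ there is a uniform $\F_{t_j}$-measurable variable $\Upsilon_j$ independent of $\F_j^-$.
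\end{defn}

On every driver, $W$ has predictable covariation $\tau$ times the identity, $\N$ has compensator $d\tau\,\nu(d\rho)$, and \eqref{dyn} defines a game with predictable controls. On the discrete driver, \eqref{dyn} is \eqref{chain} without rounding.

\section{Convergence and Error Bounds}\label{sec:con}

Conditions (A1) and (A2) hold throughout this section. Fix $\varsigma\in(0,1/2)$, to be chosen small at the end, and put
\[
\theta=\dl^{1/2-\varsigma},\qquad \La=\varsigma\log(1/\dl).
\]
Until Section \ref{sec:val}, $\dl$ is so small that $\La\ge1$. Constants may depend on the data, the law of $\zeta_1$, and $\varsigma$. They do not depend on $h$, $\dl$, the driver, the controls, or the parameters $D$ and $\eta$ introduced below. We write $\E_j=\E[\,\cdot\,|\F_{t_j}]$.

\subsection{Preliminary Estimates}

Let $M$ be a sum of integrals of bounded predictable processes against $d\tau$, $dW$, and $\N$. The usual exponential bounds, with Hoeffding's inequality in the discrete case, give
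\begin{equation}\label{exp}
\E_je^{r|M(t)-M(t_j)|}\le K_r\qquad(t\ge t_j,\ r>0).
\end{equation}
The same holds for $Y^h$, since the rounding errors are martingale differences with coordinates bounded by $h\le\sqrt\dl$. A variable with these exponential moments exceeds $\La$ with probability at most $K_r\dl^r$, for every $r$.

Let $[y]$ be obtained by truncating each coordinate of $y$ to $[-2\La,2\La]$. By (A2), there is $L=K\dl^{-K_0\varsigma}$, with $K_0$ independent of $\varsigma$, such that $\bar G_k(i,y)=G_k(i,[y])/L$ is bounded by $1$ and is $1$-Lipschitz in $y$. Define $\bar J^k$ and $\bar V^k$ with $\bar G_k$ in place of $G_k$. By \eqref{exp} and the Cauchy--Schwarz inequality,
\begin{equation}\label{trunc}
|J^k-L\bar J^k|+|V^k-L\bar V^k|\le K\dl
\end{equation}
for all profiles, on every driver and for the rounded chain.

\begin{lem}\label{lem:stab}
On any driver, let $Y$ solve \eqref{dyn}. Given predictable inputs $(\al',z')$, let $Y'=(Z',X')$ start from $y_0$ and have the differential \eqref{dyn} with coefficients evaluated at $(\al',z',u)$. Then
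\[
\E\sup_{t\le T}|Y(t)-Y'(t)|\le K\E\Big(\int_0^T\mathsf d^2\,d\tau\Big)^{1/2},\qquad
\mathsf d=I_{\{\al'\ne\al_-\}}+|z'-Z'_-|.
\]
\end{lem}

\begin{proof}
Put $M(t)=\sup_{s\le t}|Y(s)-Y'(s)|$, which is integrable. The coefficients differ by at most $K(\mathsf d+M_-)$, in $L^1(\nu)$ in the case of $\ell$. Davis' inequality and the boundedness of $\zeta_1$ give
$\E M(t)\le K\E(\int_0^t(\mathsf d+M_-)^2d\tau)^{1/2}$.
Since
\[
K\Big(\int_0^tM_-^2d\tau\Big)^{1/2}\le\frac12M(t)+\frac{K^2}2\int_0^tM_-d\tau,
\]
Gronwall's inequality proves the claim.
\end{proof}

We record two applications. Let $Y^\circ$ be the \emph{frozen} process, whose coefficients on $(t_j,t_{j+1}]$ are evaluated at $(\al(t_j),Z^\circ(t_j),u(t))$. Then $\E\mathsf d(t)^2\le K\dl$. For the rounded chain, use the inputs $(\al_j,Z_j^h)$. Then $Y^h-Y'$ is the martingale of rounding errors, whose supremum has $L^2$ norm at most $Kh/\sqrt\dl$. Hence, uniformly over all profiles,
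\begin{equation}\label{freeze}
\E|Y(T)-Y^\circ(T)|\le K\sqrt\dl,\qquad \E|Y(T)-Y_n^h|\le K\dl^{1/6}.
\end{equation}

In continuous time, signals can be extracted from the Brownian motion.

\begin{lem}\label{lem:sig}
Let $u$ be a profile on the continuous driver generated by $W$, $\N$, and independent signals released at the times $t_j$. Then the game of Section \ref{sec:form} has a profile $u'$ such that $|\bar J^k(u')-\bar J^k(u)|+|\bar V^k(u')-\bar V^k(u)|\le\dl$ for all $k$.
\end{lem}

\begin{proof}
Let $0<s<\dl$ and $I=\bigcup_{j<n}(t_j,t_j+s]$. Atomless standard probability spaces are isomorphic. We can therefore map the increments of $W$ on $(t_j,t_j+s]$, bijectively up to null sets, to a pair formed by a uniform variable $\Upsilon_j$ and an independent Brownian path on that interval. Let $W'$ use these paths on $I$ and the increments of $W$ elsewhere. With its own filtration, $(W',\N,\Upsilon)$ is a copy of the driver with signals; the last signal is never used by a control.

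The two predictable $\sigma$-fields agree off $I$. Thus a control for either filtration becomes one for the other when it is reset to a constant on $I$. If two profiles agree off $I$, the proof of Lemma \ref{lem:stab} bounds the $L^1$ distance of their states by $K\sqrt{ns}$, because the integrals over $I$ have that size. This applies to $u$ and to every deviation from $u$. It remains to take $s$ small.
\end{proof}

\subsection{One-Step Estimates and Majorants}

Let $0<\eta\le1$. We consider functions $\psi(i,y,p)$, where $y$ has dimension at most $d$ and $p$ lies in a Euclidean space of any dimension. Let $\TT$ be the class of such functions that are $C^3$ in $(y,p)$ and satisfy
\begin{equation}\label{class}
\begin{gathered}
|\psi(i,y,p)-\psi(i',y,p)|\le1,\qquad \|\nabla^r\psi(i,y,p)\|\le(1+|p|)\eta^{1-r}\quad(r=1,2,3),\\
0\preceq\psi_{pp}(i,y,p+v)\preceq e^{|v|/\eta}\psi_{pp}(i,y,p).
\end{gathered}
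\end{equation}
Here $\|\cdot\|$ is the norm of a multilinear form, $\preceq$ is the order of quadratic forms, and $|\cdot|$ is the Euclidean or Frobenius norm. At a base point $s=(i,y,p)$, put
\[
\Psi(i',\Delta,v)=\psi(i',y+\Delta,p+v)-\psi(s)-\psi_p(s)v.
\]
For a triple $\fa=(\mu,\sigma,\ell(\cdot))$, a matrix $\beta$, and a function $\Gamma$ on $E$, define
\begin{equation}\label{gen}
\begin{split}
\LL^{\fa,\beta,\Gamma}\psi(s)={}&\psi_y\mu+\tfrac12\tr(\sigma^\top\psi_{yy}\sigma)+\tr(\beta^\top\psi_{py}\sigma)+\tfrac12\tr(\beta^\top\psi_{pp}\beta)\\
&+\int_E\Psi\big(\chi(i,\rho),\ell(\rho),\Gamma(\rho)\big)\nu(d\rho).
\end{split}
\end{equation}

In the next lemma, all time integrals are over one step $(t_j,t_{j+1}]$ of a driver. The base point $s$ is $\F_{t_j}$-measurable with $|p|\le1$, and $\fa$ is a predictable triple bounded by $K$. We write
$\Delta=\int\mu\,d\tau+\int\sigma\,dW+\int\ell\,d\N$.
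The increment of $W$ is $\Delta W$, and $i^+$ is the regime obtained from $i$ by applying the marks of the step.

\begin{lem}\label{lem:step}
{\rm(i)} Let $m$ be $\F_{t_{j+1}}$-measurable with $\E_jm=0$ and $|m|\le2$. There are predictable $\beta(t)$ and $\Gamma(t,\rho)$, with $|\Gamma|\le2$ and $\E_j\int|\beta|^2d\tau\le\E_j|m|^2$, such that for all $s$, $\fa$, and $\psi\in\TT$,
\[
\E_j\psi(i^+,y+\Delta,p+m)\ge\psi(s)+\E_j\int\LL^{\fa,\beta,\Gamma}\psi(s)d\tau-K\theta\eta^{-2}(\dl+\E_j|m|^2).
\]
{\rm(ii)} Let $\beta$ and $\Gamma(\cdot)$ be $\F_{t_j}$-measurable with $|\Gamma|\le2$, and put
\begin{equation}\label{mhat}
\hat m=(1-\theta|\beta|/\eta)^+\beta\,\Delta W+\int\Gamma\,d\N-\dl\int_E\Gamma\,d\nu.
\end{equation}
Then for all $s$, $\fa$, and $\psi\in\TT$,
\[
\E_j\psi(i^+,y+\Delta,p+\hat m)\le\psi(s)+\E_j\int\LL^{\fa,\beta,\Gamma}\psi(s)d\tau+K\theta\eta^{-2}\dl(1+|\beta|^2).
\]
The constants do not depend on the dimension of $p$.
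\end{lem}

\begin{proof}
Both $m$ and $\hat m$ have conditional mean zero, so it suffices to estimate $\E_j\Psi$.

\step1 Let $\Delta^c=\int\mu\,d\tau+\int\sigma\,dW$, and let $\nn$ be the number of marks in the step. For every $r\ge1$,
\[
\E_j(|\Delta^c|^r+|\Delta W|^r)\le K_r\dl^{r/2},\qquad \E_j\nn=\lambda\dl,\qquad \E_j[\nn^rI_{\{\nn\ge2\}}]\le K_r\dl^2.
\]
Let $B$ be the event that $\nn\ge2$, or $|\Delta^c|>\theta$, or $|\Delta W|>\theta$. It follows that
\[
\E_j\big[(1+\nn+|\Delta^c|+|\Delta W|/\theta)^rI_B\big]\le K_r\dl^2.
\]
The first term of \eqref{mhat} has norm at most $\eta|\Delta W|/\theta$. Consequently, in each expectation below, $B$ may be removed or restored at a cost $K\eta^{-2}\dl^2$. We do so without further mention.

For $|v|\le2$, Taylor's formula and \eqref{class} give
\begin{align}
\Psi(i,\Delta^c,v)={}&\Psi(i,0,v)+\psi_y\Delta^c+\tfrac12\psi_{yy}[\Delta^c,\Delta^c]+\psi_{py}[v,\Delta^c]\notag\\
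&+O\big(\eta^{-2}|\Delta^c|(|v|^2+|\Delta^c|^2)\big),\label{T1}
\end{align}
and
\begin{equation}\label{T2}
\tfrac12e^{-|v|/\eta}\psi_{pp}[v,v]\le\Psi(i,0,v)\le\tfrac12e^{|v|/\eta}\psi_{pp}[v,v],
\end{equation}
with all derivatives taken at $s$. By the isometry for $W$ and the bound on $\E_j\nn$,
\begin{equation}\label{T3}
\begin{split}
&\E_j\big[I_{\{\nn=0\}}(\psi_y\Delta^c+\tfrac12\psi_{yy}[\Delta^c,\Delta^c])\big]\\
&\qquad=\E_j\int\big(\psi_y\mu+\tfrac12\tr(\sigma^\top\psi_{yy}\sigma)\big)d\tau+O(\eta^{-1}\theta\dl).
\end{split}
\end{equation}

\step2 We prove (i). Put $\tilde m=I_{\{\nn=0\}}(1-|m|/\eta)^+m$. Let $\int\beta\,dW$ be the orthogonal projection of $\tilde m$ on the closed space of square integrable stochastic integrals over the step. This space is stable under multiplication by bounded $\F_{t_j}$-measurable variables. Therefore
\begin{equation}\label{proj}
\E_j\Big[\tilde m\Big(\int\sigma\,dW\Big)^\top\Big]=\E_j\int\beta\sigma^\top d\tau,\qquad
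\E_j\int\beta\beta^\top d\tau\preceq\E_j[\tilde m\tilde m^\top].
\end{equation}
On $\{\nn=0\}$ we have $|m-\tilde m|\le|m|^2/\eta$, and \eqref{T2} gives $\Psi(i,0,m)\ge\frac12\psi_{pp}[\tilde m,\tilde m]$.

Apply \eqref{T1} with $v=m$. Replacing $m$ by $\tilde m$ in the mixed term costs $K\theta\eta^{-2}\E_j|m|^2$. Dropping the drift from that term costs
$K\eta^{-1}\dl\,\E_j|m|\le K\eta^{-1}\sqrt\dl(\dl+\E_j|m|^2)$.
By \eqref{T3}, \eqref{proj}, and $\psi_{pp}\succeq0$, the contribution of $\{\nn=0\}$ is at least the expected integral of the first line of \eqref{gen}, up to the stated error.

Next let $\Gamma$ be the conditional expectation of $m$, under the finite measure $P(d\omega)\N(\omega;dt,d\rho)$, given the predictable $\sigma$-field and $\rho$. On that $\sigma$-field the measure equals $P\otimes d\tau\otimes\nu$. On $\{\nn=1\}\setminus B$,
\[
\Psi(i^+,\Delta,m)=\int\Psi\big(\chi(i,\rho),\ell(t,\rho),m\big)\N(dt,d\rho)+O(\theta).
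\]
The integrand is bounded and is convex in $m$. By Jensen's inequality, the contribution of $\{\nn=1\}$ is at least the expected integral of the second line of \eqref{gen}, less $K\theta\dl$. This proves (i).

\step3 We prove (ii). Put $a=\theta|\beta|/\eta$ and $v=(1-a)^+\beta\Delta W$. Off $B$ we have $|v|\le\eta\min(a,1)\le\theta|\beta|$. Thus on $\{\nn=1\}\setminus B$,
\[
\Psi(i^+,\Delta,\hat m)=\int\Psi\big(\chi(i,\rho),\ell(t,\rho),\Gamma(\rho)\big)\N(dt,d\rho)+O\big(\theta(1+|\beta|)\big).
\]
This yields the second line of \eqref{gen}, with error $K\theta\dl(1+|\beta|)$.

On $\{\nn=0\}\setminus B$ we have $|\hat m-v|\le K\dl$. Between these two points, the gradient of $\Psi(i,\Delta^c,\cdot)$ is $O(\eta^{-1}\theta(1+|\beta|))$. So we may replace $\hat m$ by $v$ and apply \eqref{T1} and \eqref{T3}. The remainder in \eqref{T1} has mean at most $K\theta\eta^{-2}\dl(1+|\beta|^2)$. The mixed term has mean
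\[
(1-a)^+\E_j\int\tr(\beta^\top\psi_{py}\sigma)d\tau+O(\eta^{-1}\theta\dl|\beta|).
\]
Replacing $(1-a)^+$ by $1$ here costs $K\eta^{-1}\dl a|\beta|=K\theta\eta^{-2}\dl|\beta|^2$. Finally, by \eqref{T2}, the term $\Psi(i,0,v)$ contributes at most
\[
\tfrac12e^a\big((1-a)^+\big)^2\dl\tr(\beta^\top\psi_{pp}\beta)\le\tfrac12\dl\tr(\beta^\top\psi_{pp}\beta).
\]
Adding these estimates proves (ii).
\end{proof}

We now bound the payoffs of all deviations by a finite-dimensional process. Fix a driver and a profile $u$, and write $\al_j=\al(t_j)$ and $Y_j=Y^\circ(t_j)$. If insurer $k$ deviates to $w$, the frozen state at $t_j$ becomes $Y_j+\Xi_j^we_k$, where $e_k$ is the unit vector of the coordinate $x_k$. By (A1), the increment $\Xi^w_{j+1}-\Xi_j^w$ depends on $w$ only through its restriction to $(t_j,t_{j+1}]$.

\begin{lem}\label{lem:maj}
Let $D\ge3$ be odd and $\omega_D=\La/D$. Under {\rm(C)}, also allow $D=2$ with $\omega_D=0$. There is a $D$-dimensional Euclidean space $\V$ of smooth functions on $\R$ with
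\begin{equation}\label{inv}
\|v^{(r)}\|_\infty\le K\La D^{r+1/2}|v|\qquad(v\in\V,\ 0\le r\le3),
\end{equation}
and there are $\F_{t_j}$-measurable $p_j=(v_j^1,\dots,v_j^N)\in\V^N$ with $|p_j|\le1$, such that for all $k$:
\begin{itemize}
\item[\rm(a)] $v^k_j(x)\ge\E_jv^k_{j+1}(x)$ for all $x$, and $\sum_j\E|p_{j+1}-\E_jp_{j+1}|^2\le K$;
\item[\rm(b)] $v^k_j(x)\ge\E_jv^k_{j+1}(x+\Xi_{j+1}^w-\Xi_j^w)-K\dl^2$ for all $w$ and $|x|\le\La$;
\item[\rm(c)] $v_n^k(x)\ge\bar G_k(\al_n,Y_n+xe_k)-K\omega_D$ for $|x|\le\La$;
\item[\rm(d)] $\E v_0^k(0)\le\bar V^k(u)+K(\omega_D+\sqrt\dl)$.
\end{itemize}
\end{lem}

\begin{proof}
Fix $k$.

\step1 Let $\Phi$ be an $\F_T$-measurable random $1$-Lipschitz function with $\Phi(0)$ bounded. Define
\[
\Phi_j(x)=\operatorname*{ess\,sup}_w\E_j\Phi(x+\Xi_n^w-\Xi_j^w)
\]
for rational $x$, and extend it to a $1$-Lipschitz function. Controls can be pasted after $t_j$ along $\F_{t_j}$-measurable sets. So the family is directed upward, and its essential supremum is an increasing limit. By pasting, the formula also holds for simple $\F_{t_j}$-measurable $x$. By the Lipschitz property, it then holds for all integrable $\F_{t_j}$-measurable $x$. Concatenating controls at $t_{j+1}$, we obtain
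\begin{equation}\label{dpp}
\Phi_j(x)\ge\E_j\Phi_{j+1}(x+\Xi^w_{j+1}-\Xi^w_j),\qquad \E\Phi_0(0)=\sup_w\E\Phi(\Xi_n^w).
\end{equation}
The choice $w=u_k$ shows that $\Phi_j(x)$ is a supermartingale for each $x$.

\step2 Let $D\ge3$ be odd. Take $\Phi(x)=\bar G_k(\al_n,Y_n+\operatorname{tri}(x)e_k)$, where $\operatorname{tri}$ is the triangular wave of period $4\La$ that equals $x$ on $[-\La,\La]$. Then $\Phi_j$ is periodic and bounded by $1$. By \eqref{exp} and \eqref{freeze}, $\E\Phi_0(0)\le\bar V^k(u)+K\sqrt\dl$.

Let $\V$ be the space of trigonometric polynomials of period $4\La$ and degree at most $(D-1)/2$. It contains a probability density on $[-2\La,2\La]$ with first absolute moment at most $K\La/D$, namely the Jackson kernel \citep[Chapter 7]{DL}. Let $v_j^k$ be the convolution of $\Phi_j$ with this kernel. Then $\|v_j^k-\Phi_j\|_\infty\le K\La/D$, and the inequality in \eqref{dpp} is preserved because the kernel is nonnegative. This gives the first part of (a), as well as (b), (c), and (d).

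\step3 Assume (C) and let $D=2$. On $\{|Y_n|\le\La\}$, put $\Phi^*(x)=\bar G_k(\al_n,Y_n+xe_k)$ for $|x|\le\La$, and continue it with slope $1$ to the left and slope $-1$ to the right. On the complement put $\Phi^*\equiv1$. Then $\Phi^*$ is concave, $1$-Lipschitz, and at most $1$.

Let $\mathcal C$ be the convex hull of the variables $\Xi_n^w$. By (C), each $\Xi\in\mathcal C$ is at most $\Xi_n^{\bar w}$, where $\bar w$ is the corresponding convex combination of controls. It also has the exponential moments \eqref{exp}. Since $\bar G_k$ is nondecreasing in $x_k$, \eqref{freeze} yields
\[
\sup_{\Xi\in\mathcal C}\E\Phi^*(\Xi)\le\bar V^k(u)+K\sqrt\dl.
\]

Let $\mathcal K$ be the set of $\F_T$-measurable pairs $(Q_1,Q_0)$ with $|Q_1|\le1$, $|Q_0|\le1+\La$, and $Q_1x+Q_0\ge\Phi^*(x)$ for all $x$. It is convex and weakly compact in $L^2$. The right tangent of $\Phi^*$ at $\Xi$ belongs to $\mathcal K$, so $\min_{\mathcal K}\E[Q_1\Xi+Q_0]=\E\Phi^*(\Xi)$. By the minimax theorem of \citet{Si}, a supremum over a convex set and a minimum over a compact convex set commute for a function that is affine and continuous in each variable. Hence there is $(Q_1,Q_0)\in\mathcal K$ with
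\[
\sup_w\E[Q_1\Xi_n^w+Q_0]\le\bar V^k(u)+K\sqrt\dl.
\]

Apply Step 1 to $\Phi(x)=Q_1x+Q_0$. Then $\Phi_j(x)=x\E_jQ_1+\Phi_j(0)$ and $|\Phi_j(0)|\le K\La$. Fix a smooth function $\varphi:\R\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Put $v_j^k(x)=\varphi(x/\La)\Phi_j(x)$, and let $\V$ be spanned by $\varphi(x/\La)$ and $x\varphi(x/\La)$. The first part of (a), (c), and (d) follow at once. In (b), the cutoff matters only if $|\Xi^w_{j+1}-\Xi^w_j|>\La$. By \eqref{exp}, this costs at most $K\dl^2$.

\step4 In both cases $\|v_j^k\|_\infty\le K\La$. Let $|v|$ be the $L^2$ norm of $v$ for the uniform law on $[-2\La,2\La]$, divided by $K_1\La$. Choose $K_1$ so large that $|p_j|\le1$. Inequality \eqref{inv} follows from the Cauchy--Schwarz inequality for Fourier coefficients in Step 2, and from scaling in Step 3.

If $v_j$ is a real supermartingale bounded by $b$, then
\[
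\sum_j\E(v_{j+1}-\E_jv_{j+1})^2\le\E v_n^2-\E v_0^2+2b\sum_j\E(v_j-\E_jv_{j+1})\le5b^2.
\]
Applying this to $v_j^k(x)$ and integrating in $x$ proves the second part of (a).
\end{proof}

\subsection{Transfer of Strategies}

\begin{thm}\label{thm:tr}
Let $\mathsf A$ and $\mathsf B$ be drivers, and suppose that $\mathsf B$ has signals. Let $D$ and $\omega_D$ be as in Lemma \ref{lem:maj}, let $0<\eta\le1/D$, and put
\[
\Err=\omega_D+\La D^{7/2}\eta+\La D^{3/2}\theta\eta^{-2}.
\]
For every profile $u$ on $\mathsf A$ there is a profile $\hat u$ on $\mathsf B$ such that, for all $k$,
\[
|\bar J^k(\hat u)-\bar J^k(u)|\le K\Err,\qquad \bar V^k(\hat u)\le\bar V^k(u)+K\Err.
\]
\end{thm}

\begin{proof}
We construct $\hat u$ in the first two steps and estimate it in the last two.

\step1 On $\mathsf A$, take $p_j$ from Lemma \ref{lem:maj} and put
\[
S_j=(\al_j,Y_j,p_j),\qquad \bar p_j=\E_jp_{j+1},\qquad m_j=p_{j+1}-\bar p_j.
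\]
Let $\beta$ and $\Gamma$ be given by Lemma \ref{lem:step}(i) for $m_j$. Draw an independent time $t\in(t_j,t_{j+1}]$ with law $d\tau/\dl$, and define the \emph{record}
\[
\Pi_j=\big(S_j,\bar p_j,u(t),\beta(t),\Gamma(t,\cdot)\big).
\]
It takes values in a Polish space if $\Gamma(t,\cdot)$ is regarded as an element of $L^2(\nu)$. We fix a jointly measurable version, bounded by $2$, of the evaluation map on such elements. With $\ee_j=\theta\eta^{-2}(\dl+\E|m_j|^2)$, we have
\begin{equation}\label{sumerr}
\theta\eta^{-2}\dl\,\E(1+|\beta(t)|^2)\le\ee_j,\qquad \sum_j\ee_j\le K\theta\eta^{-2}.
\end{equation}

Let $f$ be the probability density on $\R^d\times\V^N$ proportional to $e^{-|\cdot|/\eta}$. Let $\xi$ be an independent variable with density $f*f$. Then $\E\xi=0$ and $\E|\xi|^2\le K(D\eta)^2$. Denote by $P_j$ the law of $S_j+\xi$, where adding $\xi$ leaves the regime unchanged.

Let $\mathcal G$ be the class of functions $F(i,y,p)$ that are convex in $p$ and $1$-Lipschitz in each argument, with the discrete metric on $\M$. We claim that
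\begin{equation}\label{smooth}
\psi=\tfrac12\E F(\cdot+\xi)\in\TT\qquad\text{for }F\in\mathcal G.
\end{equation}
For the derivative bounds, place one derivative on $F$ and at most one on each factor $f$, and use $|\partial_vf|\le|v|f/\eta$. For the last condition in \eqref{class}, note that the second derivative of $F$ in any direction of the $p$-space is a nonnegative measure, and that $(f*f)(\cdot+v)\le e^{|v|/\eta}f*f$.

\step2 On $\mathsf B$ we construct $\F_{t_j}$-measurable variables $\hat S_j=(\hat\al_j,\hat Y_j,\hat p_j)$ with law $P_j$. Each signal $\Upsilon_j$ is split into three independent uniform variables. The first is used to draw $\hat S_j$; for $j=0$ it is drawn from $P_0$. The second is used to draw
\[
(S_j^*,\xi_j)\quad\text{from the law of $(S_j,\xi)$ given $S_j+\xi=\hat S_j$}.
\]
For $j<n$, the third is used to draw
\[
\Pi_j^*=(S_j^*,\bar p_j^*,u_j^*,\beta_j^*,\Gamma_j^*)\quad\text{from the law of $\Pi_j$ given $S_j=S_j^*$}.
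\]
Thus $\hat S_j=S_j^*+\xi_j$. Moreover, $\Pi_j^*$ has the law of $\Pi_j$ and is independent of $\xi_j$. Write $S_j^*=(\al_j^*,Y_j^*,p_j^*)$, and set
\[
\hat u(t)=u_j^*\qquad\text{for }t\in(t_j,t_{j+1}].
\]

Let $\Delta_j$ be the increment of \eqref{dyn} over this step with coefficients evaluated at $(\al_j^*,Z_j^*,u_j^*)$. Let $\hat m_j$ be given by \eqref{mhat} for $(\beta_j^*,\Gamma_j^*)$. Define the $\F_{j+1}^-$-measurable variable
\[
\check S_{j+1}=(\check\al_{j+1},\check Y_{j+1},\check p_{j+1})
=\big((\al_j^*)^+,\ Y_j^*+\Delta_j,\ \bar p_j^*+\hat m_j\big)+\xi_j.
\]
Take $F\in\mathcal G$ and $\psi$ as in \eqref{smooth}. Apply Lemma \ref{lem:step}(i) on $\mathsf A$ at the base point $(\al_j,Y_j,\bar p_j)$. Apply Lemma \ref{lem:step}(ii) on $\mathsf B$ at $(\al_j^*,Y_j^*,\bar p_j^*)$. The two main terms have the same expectation, because $\Pi_j$ and $\Pi_j^*$ have the same law. By \eqref{sumerr},
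\begin{equation}\label{cx}
\E F(\check S_{j+1})-\int F\,dP_{j+1}\le K\ee_j\qquad(F\in\mathcal G).
\end{equation}

We now use Theorems 1.2 and 1.3 of \citet{BBP}, which state the following. Let $P'$ and $P''$ be laws on a Polish metric space, where $P''$ has a finite first moment. Let $c(s,\pi)\ge0$ be convex in the law $\pi$ and jointly lower semicontinuous, with the $1$-Wasserstein topology for $\pi$. Then the minimum of $\int c(s,\pi_s)P'(ds)$ over kernels $\pi_s$ that carry $P'$ to $P''$ is attained. It equals
\[
\sup_F\Big(\int F^c\,dP'-\int F\,dP''\Big),\qquad F^c(s)=\inf_\pi\Big(\int F\,d\pi+c(s,\pi)\Big),
\]
where $F$ ranges over the continuous functions that are bounded below and have at most linear growth.

For $s=(i,y,p)$, choose
\[
c(s,\pi)=\int\big(I_{\{i'\ne i\}}+|y'-y|\big)\pi(ds')+\Big|\int p'\pi(ds')-p\Big|.
\]
This cost is continuous, $1$-Lipschitz in each of $i,y,p$, and jointly convex in $(p,\pi)$. Hence $F^c\in\mathcal G$. Taking a point mass for $\pi$ shows that $F^c\le F$. By \eqref{cx}, some kernel therefore carries the law of $\check S_{j+1}$ to $P_{j+1}$ at cost at most $K\ee_j$. We draw $\hat S_{j+1}$ from this kernel. This completes the induction and gives
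\begin{equation}\label{corr}
P(\hat\al_{j+1}\ne\check\al_{j+1})+\E|\hat Y_{j+1}-\check Y_{j+1}|+\E\big|\E[\hat p_{j+1}|\F_{j+1}^-]-\check p_{j+1}\big|\le K\ee_j.
\end{equation}

\step3 We compare $S_j^*$ with the true state on $\mathsf B$. Let $Y'$ be as in Lemma \ref{lem:stab} for the profile $\hat u$, with inputs $(\al_j^*,Z_j^*)$ on $(t_j,t_{j+1}]$. Since $Y_0^*=y_0$ and $\check Y_{j+1}=\hat Y_j+\Delta_j$,
\[
|Y_j^*-Y'(t_j)|\le|\xi_0|+|\xi_j|+\sum_{l=1}^n|\hat Y_l-\check Y_l|.
\]
Also, $\al_j^*=\al(t_j)$ for all $j$ unless $\hat\al_l\ne\check\al_l$ for some $l$. The motion of $\al$ and $Z'$ within the steps contributes $K\sqrt\dl$ to the bound in Lemma \ref{lem:stab}. By \eqref{sumerr} and \eqref{corr}, that bound is therefore at most $K(D\eta+\theta\eta^{-2})\le K\Err$.

Let insurer $k$ use an arbitrary control $w$ on $\mathsf B$. With the same inputs, $Y'(t_j)$ becomes $Y'(t_j)+\Xi_je_k$, where $\Xi_j$ is $\F_j^-$-measurable and $\Xi_0=0$. The discrepancy $\mathsf d$ does not change. Hence the true state $Y^w$ under $(w,\hat u_{-k})$ satisfies
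\begin{equation}\label{track}
P(\al(T)\ne\al_n^*)+\E|Y^w(T)-Y_n^*-\Xi_ne_k|\le K\Err.
\end{equation}
For $w=\hat u_k$ we have $\Xi_n=0$. Since $S_n^*$ has the law of $S_n$, \eqref{track} and \eqref{freeze} prove the first assertion.

\step4 We bound the payoff of $w$. We may assume that $w$ switches to $\hat u_k$ after the first $t_j$ with $|\Xi_j|>\La$. By \eqref{exp} and a union bound, this changes $\bar J^k$ by at most $K\dl$.

For $p=(v^1,\dots,v^N)\in\V^N$, put $\psi_k(x,p)=v^k(x)$. This function is linear in $p$. By \eqref{inv} and $D\le1/\eta$, we have $\psi_k/(K\La D^{3/2})\in\TT$.

Consider a record $\Pi=((i,y,p),\bar p,\phi,\beta,\Gamma)$, and let $z$ be the $Z$-part of $y$. For $\phi'\in\U_k$, let $\fa(\phi')$ be the value of $(\mu_k,\sigma_k,\ell_k)$ at $(i,z,\phi')$ minus its value at $(i,z,\phi_k)$. Define
\[
H(\Pi,x)=\psi_k(x,\bar p)+\dl I_{\{|x|\le\La\}}\max_{\phi'\in\U_k}\LL^{\fa(\phi'),\beta,\Gamma}\psi_k(x,\bar p).
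\]
We claim that, on $\mathsf A$,
\begin{equation}\label{ham}
\E[H(\Pi_j,x)|S_j]\le\psi_k(x,p_j)+K\La D^{3/2}\theta\eta^{-2}\big(\dl+\E[|m_j|^2|S_j]\big).
\end{equation}
For $|x|>\La$, this follows from Lemma \ref{lem:maj}(a). For $|x|\le\La$, use a countable dense subset of $\U_k$ to select a predictable control on $\mathsf A$ that attains the maximum within $\dl$ at each time of the step. Lemma \ref{lem:step}(i) and Lemma \ref{lem:maj}(b), applied to this control, give \eqref{ham}.

Compute the left side of \eqref{ham} with a regular conditional law. By dominated convergence, both sides are continuous in $x$ on $[-\La,\La]$ and on its complement. So, almost surely, \eqref{ham} holds for all $x$ at once. Given $\F_j^-$ and $S_j^*$, the record $\Pi_j^*$ has exactly this conditional law. We may therefore substitute $x=\Xi_j$ on $\mathsf B$.

If $|\Xi_j|>\La$, the coefficients of $\Xi$ vanish on the step, and $\LL^{0,\beta,\Gamma}\psi_k=0$. Thus Lemma \ref{lem:step}(ii), \eqref{sumerr}, and \eqref{ham} yield
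\begin{equation}\label{d1}
\begin{split}
\E\psi_k(\Xi_{j+1},\bar p_j^*+\hat m_j)&\le\E H(\Pi_j^*,\Xi_j)+K\La D^{3/2}\ee_j\\
&\le\E\psi_k(\Xi_j,p_j^*)+K\La D^{3/2}\ee_j.
\end{split}
\end{equation}
Let $\xi_j^p$ be the $\V^N$-part of $\xi_j$. The conditional mean and the conditional second moment of $\Xi_{j+1}-\Xi_j$ are $O(\dl)$. By Taylor's formula and \eqref{inv},
\begin{equation}\label{d2}
\E\psi_k(\Xi_{j+1},\xi_j^p)\le\E\psi_k(\Xi_j,\xi_j^p)+K\dl\La D^{5/2}\E|\xi_j|.
\end{equation}
Since $\Xi_{j+1}$ is $\F_{j+1}^-$-measurable and $\psi_k$ is linear in $p$, \eqref{corr} and \eqref{inv} give
\begin{equation}\label{d3}
\E\psi_k(\Xi_{j+1},\hat p_{j+1})\le\E\psi_k(\Xi_{j+1},\check p_{j+1})+K\La D^{1/2}\ee_j.
\end{equation}

Recall that $\check p_{j+1}=\bar p_j^*+\hat m_j+\xi_j^p$ and $\hat p_j=p_j^*+\xi_j^p$. Add \eqref{d1}--\eqref{d3} and sum over $j$. Using $\E\xi_0=0$ and Lemma \ref{lem:maj}(d), we obtain
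\[
\E\psi_k(\Xi_n,\hat p_n)\le\E v_0^k(0)+K\Err\le\bar V^k(u)+K\Err.
\]
Replacing $\hat p_n$ by $p_n^*$ on the left costs at most $K\La D^{3/2}\eta$. Property (c) of Lemma \ref{lem:maj} holds for $S_n^*$, which has the law of $S_n$, and $P(|\Xi_n|>\La)\le K\dl$. Consequently,
\[
\E\bar G_k(\al_n^*,Y_n^*+\Xi_ne_k)\le\bar V^k(u)+K\Err.
\]
By \eqref{track}, $\bar J^k(w,\hat u_{-k})\le\bar V^k(u)+K\Err$. Since $w$ was arbitrary, the second assertion follows.
\end{proof}

\subsection{Error Bounds for the Payoffs and the Values}\label{sec:val}

We can now prove the main result.

\begin{thm}\label{thm:main}
Assume {\rm(A1)} and {\rm(A2)}. Let $0<\gamma<1/23$, or $0<\gamma<1/6$ if {\rm(C)} holds. There is a constant $K$ such that the following holds for all $\dl=T/n\le\min(1,1/\lambda)$ and $0\le h\le\dl^{2/3}$.
\begin{itemize}
\item[\rm(i)] For every profile $u$ of the continuous game, there is a profile $u'$ of the chain game such that, for all $k$,
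\[
|J^{k,h,\dl}(u')-J^k(u)|\le K\dl^\gamma,\qquad V^{k,h,\dl}(u')\le V^k(u)+K\dl^\gamma.
\]
\item[\rm(ii)] For every profile $u'$ of the chain game, there is a profile $u$ of the continuous game such that, for all $k$,
\[
|J^{k,h,\dl}(u')-J^k(u)|\le K\dl^\gamma,\qquad V^k(u)\le V^{k,h,\dl}(u')+K\dl^\gamma.
\]
\end{itemize}
In either direction, if the given profile is an $\e$-equilibrium with $\e\ge0$, then the new one is an $(\e+2K\dl^\gamma)$-equilibrium, and
\begin{equation}\label{rate}
|V^{k,h,\dl}(u')-V^k(u)|\le\e+K\dl^\gamma\qquad(k=1,\dots,N).
\end{equation}
\end{thm}

\begin{proof}
The payoffs are uniformly bounded by \eqref{exp}, so it suffices to consider small $\dl$. Under (C), take $D=2$ and $\eta=\dl^{1/6}$. Then $\Err\le K\La\dl^{1/6-\varsigma}$. In general, let $D$ be the smallest odd integer above $\dl^{-1/23}$, and take $\eta=D^{-9/2}$. Then
\[
\Err=\La\big(2D^{-1}+D^{21/2}\dl^{1/2-\varsigma}\big)\le K\La\dl^{1/23-\varsigma}.
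\]

For (i), apply Theorem \ref{thm:tr} with the continuous driver of Section \ref{sec:form} as $\mathsf A$ and the discrete driver as $\mathsf B$. For (ii), take the discrete driver as $\mathsf A$ and the continuous driver with signals as $\mathsf B$, and then apply Lemma \ref{lem:sig}. By \eqref{freeze}, rounding changes $\bar J^k$ and $\bar V^k$ by at most $K\dl^{1/6}$. By \eqref{trunc}, the total error is at most $KL(\Err+\dl^{1/6})+K\dl$. Since $L=K\dl^{-K_0\varsigma}$, this is $O(\dl^\gamma)$ when $\varsigma$ is small enough.

The last assertions follow from (i) and (ii), because a value is never less than the corresponding payoff.
\end{proof}

For a Nash equilibrium, \eqref{rate} with $\e=0$ is a quantitative counterpart of the convergence of values in \citet[Theorem 4.5]{BCJY}. The final theorem deals with existence and with multiple equilibria.

\begin{thm}\label{thm:set}
Assume {\rm(A1)} and {\rm(A2)}, and let $\gamma$ and $h$ be as in Theorem \ref{thm:main}.
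\begin{itemize}
\item[\rm(i)] Under {\rm(C)}, the continuous game has an $\e$-equilibrium for every $\e>0$, and $\VV\ne\emptyset$.
\item[\rm(ii)] Let $\e_\dl\to0$ and $\e_\dl\dl^{-\gamma}\to\infty$ as $\dl\to0$. If $\VV\ne\emptyset$, then $\VV^{h,\dl}_{\e_\dl}\to\VV$ in the Hausdorff distance. If $\VV=\emptyset$, then $\VV_{\e_\dl}^{h,\dl}$ is empty for all small $\dl$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Take $h=0$ and a law for $\zeta_1$ with finite support. Then $(\al_j,Z_j)$ ranges over a finite set. As $(i,z)$ runs through this set, the functions $\ell_k(i,z,\cdot,\rho)$ define a bounded measurable map from $E$ to a separable Banach space. Hence $E$ has a finite partition such that each $\chi(i,\cdot)$ is constant on the cells and the cell averages $\ell_k^\circ$ satisfy
\[
\int_E\max_{k,(i,z),\phi_k}|\ell_k-\ell_k^\circ|\,d\nu\le\dl.
\]
Averaging preserves boundedness, continuity, and concavity. Replacing $\ell$ by $\ell^\circ$ leaves $(\al,Z)$ unchanged and changes every $\bar J^k$ by at most $K\dl$.

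In the modified game, first restrict the controls to functions of the past vectors $\zeta_j$ and of the cells of the past marks, including their absence. The strategy sets are then finite-dimensional, compact, and convex. The payoffs are continuous, and each is concave in the player's own control. Such a game has a Nash equilibrium \citep[Theorem 1]{Ro}.

Now consider an unrestricted deviation. Replace its action at step $j$ by the conditional expectation given all the vectors and cells. By independence of the steps, this depends only on those up to step $j$. By (C) and Jensen's inequality, the payoff does not decrease. So the equilibrium also withstands unrestricted deviations.

By \eqref{trunc}, the original chain game therefore has $o(1)$-equilibria as $\dl\to0$. Theorem \ref{thm:main}(ii) shows that every $\VV_\e$ with $\e>0$ is nonempty. The sets $\overline{\VV_\e}$ are compact and nested, so $\VV\ne\emptyset$.

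(ii) By compactness, $\overline{\VV_\e}$ converges to $\VV$ as $\e\downarrow0$ if $\VV\ne\emptyset$, and is eventually empty otherwise. By Theorem \ref{thm:main}(ii), each point of $\VV_{\e_\dl}^{h,\dl}$ is within $O(\dl^\gamma)$ of a point of $\VV_{\e_\dl+2K\dl^\gamma}$. By Theorem \ref{thm:main}(i), each point of $\VV\subset\overline{\VV_{\e_\dl/2}}$ is within $O(\dl^\gamma)$ of $\VV^{h,\dl}_{\e_\dl}$ once $4K\dl^\gamma\le\e_\dl$. These two facts prove the claim.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{exm}[Backward induction for CARA insurers]\label{ex:cara}
Assume (A1), a constant interest rate, and CARA utilities. Up to a positive factor, $G_k=-\exp(-\pi_k\cdot x)$ for some $\pi_k\in\R^N$, where $x=(x_1,\dots,x_N)$. Take $h=0$ and let $\zeta_1$ have finite support.

Put $\Theta_n^k=1$. Given $\Theta_{j+1}$, consider at each reachable $(i,z)$ the one-step game in which insurer $k$ minimizes
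\[
\E\big[e^{-\pi_k\cdot(X_{j+1}-X_j)}\Theta^k_{j+1}(\al_{j+1},Z_{j+1})\,\big|\,\al_j=i,\ Z_j=z\big].
\]
Suppose that it has a pure equilibrium $\phi_j(i,z)$, as it does under (C) by Rosen's theorem. Let $\Theta_j^k(i,z)$ be the resulting cost.

The controls $\phi_j(\al_j,Z_j)$ do not depend on the surpluses. Dynamic programming for each insurer thus shows that they form a Nash equilibrium of the chain game, with values $-e^{-\pi_k\cdot X_0}\Theta_0^k(i_0,Z_0)$. By Theorem \ref{thm:main}(ii), these numbers are within $K\dl^\gamma$ of the payoffs of a $2K\dl^\gamma$-equilibrium of the continuous game. This holds however the one-step equilibria are selected.
\end{exm}

\begin{exm}[A positive tolerance is necessary]
Let $N=2$, $r=0$, $X_1(0)=0$, and $X_2\equiv0$, with no investment and no premium income. Insurer 1 faces claims of size $1$ at rate $1$. It retains $a\in[0,1]$ and pays the premium $g_1(a)=e-e^a$. Let $U_1(x)=U_2(x)=-e^{-x}$ and $\kappa_{21}=1$. Conditions (A1) and (A2) hold.

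Since $g_1(a)+e^a-1=e-1$, the process $e^{-X_1(t)-(e-1)t}$ is a martingale under every control. So every control is a Nash equilibrium. The value of insurer 2 is $-e^{-(e-1)T}$ when $a\equiv0$ and $-e^{-(1-1/e)T}$ when $a\equiv1$.

For the chain with $h=0$, one step multiplies the conditional mean of $e^{-X_1}$ by $e^{(e-1)\dl}e^{-s}(1+s)$, where $s=\dl(e^a-1)$. This factor is strictly decreasing in $a$, so $a\equiv1$ is the only Nash equilibrium. The corresponding value of insurer 2 tends to $-e^{-(1-1/e)T}$. Exact equilibria of the chain therefore miss part of $\VV$, and Theorem \ref{thm:set}(ii) fails with $\e_\dl=0$.
\end{exm}

\section{Concluding Remarks}\label{sec:rem}

Under (A1) and (A2), the open-loop approximate equilibria of the continuous game and of the chain game with public signals determine each other's payoffs up to an algebraic error. The proof uses only the form \eqref{dyn}. It therefore applies to other games in which each player controls one additive coordinate.

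Several questions remain. We do not claim that the exponents $1/6$ and $1/23$ are optimal. We have not proved that approximate equilibria exist without (C), or that exact equilibria exist under (C). Unbounded coefficients and claims, which occur in the numerical experiments of \citet{BCJY}, are outside our assumptions. Finally, the theorems bound the discretization error only. Beyond Example \ref{ex:cara}, the efficient computation of equilibria of the chain game is a separate problem.

\end{document}
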